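\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Solution of a Tropical Optimization Problem by One Substitution, with Application to Project Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The minimum of the function $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ over the regular vectors of an idempotent semimodule was found by Krivulin in 2013. We give a simpler proof of his theorem under the same hypotheses. The function is a product of two scalars, each of which is the least factor that lifts one vector above another. Substituting one of the two corresponding inequalities into the other gives the minimum. The proof starts from the semifield axioms and needs neither a matrix inequality nor the conjugation of an inequality. We also derive the optimal just-in-time schedule without parametrizing the feasible schedules, and work out an example.
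\\

\textbf{Key-Words:} idempotent semifield, tropical optimization, residuation, span seminorm, just-in-time scheduling.
\\

\textbf{MSC (2020):} 90C24, 15A80, 90B35
\end{abstract}

\section{Introduction}

Tropical mathematics studies algebraic systems in which addition behaves like taking a maximum. Precedence relations between events become linear in such systems, which makes them a natural language for scheduling \cite{CG,BCOQ,Butkovic}.

One scheduling criterion is the span seminorm of the vector of completion times, that is, the gap between the last completion and the first. Butkovi\v{c} and Tam \cite{BT} minimized it over the image of a max-linear mapping. Krivulin \cite{K13} allowed further constraints on the starting times. He reduced the resulting problem to the minimization of $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$, and solved the latter over a general idempotent semifield \cite[Theorem~2]{K13}. This theorem is our subject. It is surveyed in \cite{K14} and extended to a description of all minimizers in \cite{K17}.

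The shortest earlier proof known to us is the first part of the proof of \cite[Lemma~7]{K17}, a condensed form of the argument in \cite{K13}. It starts from the matrix inequality $\bm{x}\bm{x}^{-}\geq\bm{I}$ and turns it into the required bound by three multiplications and two conjugations. We replace this chain by one substitution:
$$
\bm{x}\leq\lambda\bm{z}
\quad\text{and}\quad
\bm{p}\leq\mu\bm{A}\bm{x}
\qquad\text{imply}\qquad
\bm{p}\leq\lambda\mu\bm{A}\bm{z}.
$$
To connect it with the problem, one only has to notice that $\bm{v}^{-}\bm{u}$ is the least scalar $\lambda$ with $\bm{u}\leq\lambda\bm{v}$.

The ingredients are classical. This description of $\bm{v}^{-}\bm{u}$ is the most elementary case of residuation \cite{CG,BCOQ}. Multiplying such factors is the usual way to prove the triangle inequality for Hilbert's projective metric. Cohen, Gaubert and Quadrat \cite[Theorems~17 and~18]{CGQ} established that inequality in idempotent semimodules and showed that the canonical projection is a nearest point (see also \cite{AGNS}). In max-plus algebra, their projection theorem corresponds to the case $\bm{A}=\bm{B}$, $\bm{p}=\bm{q}$ of the problem.

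Closest to our argument is the second part of the proof of \cite[Lemma~7]{K17}. There, with the minimum already known, Krivulin uses residuation to obtain the two inequalities on the left for a minimizer $\bm{x}$. He also notes that the first of them bounds $(\bm{A}\bm{x})^{-}\bm{p}$ from below. Our contribution is to take the two inequalities for an arbitrary $\bm{x}$ and combine them, so that the first part of that proof can be dropped altogether. The earlier proof is itself short, and the gain lies mainly in the smaller number of facts required.

Section~\ref{S-ME} recalls the scheduling problem, and Section~\ref{S-PR} supplies the algebra. Section~\ref{S-OP} contains the proof and compares it with the earlier one. Section~\ref{S-OS} returns to scheduling. No result from the literature is used in the proofs.

\section{Motivating Example}\label{S-ME}

The following model is taken from \cite{K13}. A project has $n$ activities, and activity $i$ starts at time $x_{i}$ and ends at time $y_{i}$. It cannot start before any of the times $x_{j}+d_{ij}$, and it ends as soon as all the times $x_{j}+c_{ij}$ have been reached. The lags $c_{ij}$ and $d_{ij}$ are given, with $-\infty$ standing for an absent constraint. To bring the completions as close together as possible, one seeks real $x_{i}$ and $y_{i}$ that
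\begin{equation}
\begin{aligned}
&\text{minimize}
&&\max_{i}y_{i}-\min_{i}y_{i},
\\
&\text{subject to}
&&\max_{j}(c_{ij}+x_{j})=y_{i},
\\
&
&&\max_{j}(d_{ij}+x_{j})\leq x_{i},
\qquad i=1,\ldots,n.
\end{aligned}
\label{P-ordinary}
\end{equation}

\section{Preliminary Results}\label{S-PR}

We keep the terminology of \cite{K13}. Of the two lemmas below, only the first is needed for the main theorem.

\subsection{Idempotent Semifield}

An idempotent semifield $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ is a commutative semiring in which $a\oplus a=a$ for all $a$, and the nonzero elements form a group under multiplication. We write $ab$ for $a\otimes b$. The standard example is
$$
\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle.
$$

The relation $a\leq b$, defined by $a\oplus b=b$, is a partial order with least element $\mathbb{0}$. Both operations preserve it, and a finite sum is the least upper bound of its terms. In particular, a sum with a nonzero term is nonzero.

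In \cite{K13}, this order is assumed to extend to a total one. The minima found below are least values for the partial order, and hence for every extension of it.

\subsection{Matrix Algebra}

Matrices over $\mathbb{X}$ are added and multiplied by the usual rules with $\oplus$ and $\otimes$. They are compared entry by entry, so matrix multiplication preserves inequalities. We write $\bm{I}$ for the identity matrix and $\bm{1}$ for the column whose entries all equal $\mathbb{1}$.

We call a vector \emph{regular} when all its entries are nonzero. A matrix is \emph{row regular} when every row has a nonzero entry, \emph{column regular} when every column has one, and \emph{regular} when both conditions hold. Thus a row regular matrix times a regular column is regular, and so is a regular row times a column regular matrix.

The \emph{conjugate transpose} of a regular column $\bm{v}=(v_{i})$ is the row $\bm{v}^{-}=(v_{i}^{-1})$. The same rule turns a regular row into a column, and $(\bm{v}^{-})^{-}=\bm{v}$.

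\subsection{Linear Inequalities}

\begin{lemma}\label{L-factor}
For a regular column $\bm{v}$, any column $\bm{u}$ of the same size, and any scalar $\lambda$,
$$
\bm{v}^{-}\bm{u}\leq\lambda
\quad\Longleftrightarrow\quad
\bm{u}\leq\lambda\bm{v}.
$$
\end{lemma}
\begin{proof}
Each side says that $v_{i}^{-1}u_{i}\leq\lambda$ for all $i$.
\end{proof}

The next standard fact is used only in Section~\ref{S-OS}. For $\bm{D}=(d_{ij})\in\mathbb{X}^{n\times n}$, let $\mathop\mathrm{Tr}(\bm{D})$ be the sum of all diagonal entries of $\bm{D},\ldots,\bm{D}^{n}$, and put $\bm{D}^{\ast}=\bm{I}\oplus\bm{D}\oplus\cdots\oplus\bm{D}^{n-1}$.

\begin{lemma}\label{L-star}
If $\mathop\mathrm{Tr}(\bm{D})\leq\mathbb{1}$, then $\bm{D}^{\ast}\bm{D}\leq\bm{D}^{\ast}$.
\end{lemma}
\begin{proof}
It suffices to show that $\bm{D}^{n}\leq\bm{D}^{\ast}$. The $(i_{0},i_{n})$ entry of $\bm{D}^{n}$ is a sum of products $d_{i_{0}i_{1}}\cdots d_{i_{n-1}i_{n}}$. In each product, $i_{r}=i_{s}$ for some $r<s$, and then $d_{i_{r}i_{r+1}}\cdots d_{i_{s-1}i_{s}}\leq\mathop\mathrm{Tr}(\bm{D})\leq\mathbb{1}$. Deleting these factors does not decrease the product, and leaves a term of the $(i_{0},i_{n})$ entry of $\bm{D}^{n-(s-r)}\leq\bm{D}^{\ast}$, where $\bm{D}^{0}=\bm{I}$.
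\end{proof}

\section{Optimization Problem}\label{S-OP}

Let $\bm{A},\bm{B}\in\mathbb{X}^{m\times n}$ and $\bm{p},\bm{q}\in\mathbb{X}^{m}$. Over all regular $\bm{x}\in\mathbb{X}^{n}$, we wish to
\begin{equation}
\text{minimize}\quad\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
\label{P-main}
\end{equation}

\begin{theorem}[Krivulin {\cite[Theorem~2]{K13}}]\label{T-main}
Let $\bm{A}$ be row regular, $\bm{B}$ column regular, $\bm{p}$ nonzero, and $\bm{q}$ regular. Then problem \eqref{P-main} has the minimum value
$$
\Delta=(\bm{A}(\bm{q}^{-}\bm{B})^{-})^{-}\bm{p},
$$
and $\bm{x}=\alpha(\bm{q}^{-}\bm{B})^{-}$ is a minimizer for every $\alpha>\mathbb{0}$.
\end{theorem}
\begin{proof}
Put $\bm{z}=(\bm{q}^{-}\bm{B})^{-}$ and take a regular $\bm{x}$. By the hypotheses, $\bm{z}$, $\bm{A}\bm{z}$ and $\bm{A}\bm{x}$ are regular. The objective function equals $\lambda\mu$, where
$$
\lambda=\bm{z}^{-}\bm{x},
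\qquad
\mu=(\bm{A}\bm{x})^{-}\bm{p}.
$$
Lemma~\ref{L-factor} gives $\bm{x}\leq\lambda\bm{z}$ and $\bm{p}\leq\mu\bm{A}\bm{x}$. Hence $\bm{p}\leq\lambda\mu\bm{A}\bm{z}$, which by the same lemma means that $\Delta=(\bm{A}\bm{z})^{-}\bm{p}\leq\lambda\mu$.

For $\bm{x}=\alpha\bm{z}$ we have $\lambda=\alpha$ and $\mu=\alpha^{-1}\Delta$, so that $\lambda\mu=\Delta$.
\end{proof}

For comparison, the derivation of the bound in \cite{K13,K17} reads as follows in the same notation:
\begin{multline*}
\bm{x}\bm{x}^{-}\geq\bm{I}
\ \Longrightarrow\
\bm{z}^{-}\bm{x}\bm{x}^{-}\geq\bm{z}^{-}
\ \Longrightarrow\
\lambda^{-1}\bm{x}=(\bm{z}^{-}\bm{x}\bm{x}^{-})^{-}\leq\bm{z}
\\
\Longrightarrow\
\lambda^{-1}\bm{A}\bm{x}\leq\bm{A}\bm{z}
\ \Longrightarrow\
\lambda(\bm{A}\bm{x})^{-}\geq(\bm{A}\bm{z})^{-}
\ \Longrightarrow\
\lambda\mu\geq\Delta.
\end{multline*}
That derivation rests on three auxiliary facts: the inequality for the matrix $\bm{x}\bm{x}^{-}$, a rule for conjugating a product, and the reversal of order under conjugation, which is applied twice. It also divides by $\lambda$. Our derivation of the bound uses none of these steps, and its only auxiliary fact is the one-line Lemma~\ref{L-factor}.

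The characterization of all minimizers in \cite[Lemma~7]{K17} now takes one more use of that lemma.

\begin{corollary}
Under the hypotheses of Theorem~\ref{T-main}, a regular vector $\bm{x}$ solves \eqref{P-main} if and only if $(\bm{q}^{-}\bm{B}\bm{x})\bm{p}\leq\Delta\bm{A}\bm{x}$.
\end{corollary}
\begin{proof}
Put $\lambda=\bm{q}^{-}\bm{B}\bm{x}$. By the theorem, $\bm{x}$ is a minimizer exactly when $(\bm{A}\bm{x})^{-}(\lambda\bm{p})\leq\Delta$. By Lemma~\ref{L-factor}, this means that $\lambda\bm{p}\leq\Delta\bm{A}\bm{x}$.
\end{proof}

\section{Optimal Scheduling Problem}\label{S-OS}

In \cite{K13}, problem \eqref{P-ordinary} is solved by parametrizing the feasible starting times and changing variables. Here we apply Theorem~\ref{T-main} in the original variables and check that the minimizer it provides is feasible.

\subsection{Representation of Scheduling Problem}

Over $\mathbb{R}_{\max,+}$, the regular vectors are the real ones, and $\bm{1}^{T}\bm{y}=\max_{i}y_{i}$, while $\bm{y}^{-}\bm{1}=-\min_{i}y_{i}$. With $\bm{C}=(c_{ij})$ and $\bm{D}=(d_{ij})$, problem \eqref{P-ordinary} therefore asks for regular $\bm{x}$ and $\bm{y}$ that
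\begin{equation}
\begin{aligned}
&\text{minimize}
&&\bm{1}^{T}\bm{y}\bm{y}^{-}\bm{1},
\\
&\text{subject to}
&&\bm{C}\bm{x}=\bm{y},
\quad
\bm{D}\bm{x}\leq\bm{x}.
\end{aligned}
\label{P-schedule}
\end{equation}

\subsection{Solution to Scheduling Problem}

\begin{theorem}[cf.\ {\cite[Theorem~4]{K13}}]\label{T-schedule}
Let $\bm{C}$ be regular, let $\mathop\mathrm{Tr}(\bm{D})\leq\mathbb{1}$, and put $\bm{z}=(\bm{1}^{T}\bm{C}\bm{D}^{\ast})^{-}$. Then problem \eqref{P-schedule} has the minimum value $\Delta=(\bm{C}\bm{z})^{-}\bm{1}$, and
$$
\bm{x}=\alpha\bm{z},
\qquad
\bm{y}=\alpha\bm{C}\bm{z}
$$
is an optimal schedule for every real $\alpha$. Moreover, $\bm{D}^{\ast}\bm{z}=\bm{z}$.
\end{theorem}
\begin{proof}
The matrix $\bm{C}\bm{D}^{\ast}\geq\bm{C}$ is column regular, so $\bm{z}$ is a regular vector. If $\bm{D}\bm{x}\leq\bm{x}$, then $\bm{D}^{k}\bm{x}\leq\bm{x}$ for all $k$, and hence $\bm{D}^{\ast}\bm{x}=\bm{x}$. On the feasible set, the objective function thus agrees with
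$$
\bm{1}^{T}\bm{C}\bm{D}^{\ast}\bm{x}(\bm{C}\bm{x})^{-}\bm{1}.
$$
By Theorem~\ref{T-main} with $\bm{A}=\bm{C}$, $\bm{B}=\bm{C}\bm{D}^{\ast}$ and $\bm{p}=\bm{q}=\bm{1}$, the least value of this expression over all regular $\bm{x}$ is $\Delta$, and it is taken at $\alpha\bm{z}$.

To check feasibility, we use Lemma~\ref{L-star}:
$$
\bm{z}^{-}\bm{D}\bm{z}
=\bm{1}^{T}\bm{C}\bm{D}^{\ast}\bm{D}\bm{z}
\leq\bm{1}^{T}\bm{C}\bm{D}^{\ast}\bm{z}
=\bm{z}^{-}\bm{z}
=\mathbb{1}.
$$
Lemma~\ref{L-factor} now gives $\bm{D}\bm{z}\leq\bm{z}$. Hence $\alpha\bm{z}$ is feasible and $\bm{D}^{\ast}\bm{z}=\bm{z}$.
\end{proof}

The formulas in \cite{K13} are $\Delta=(\bm{C}\bm{D}^{\ast}\bm{z})^{-}\bm{1}$, $\bm{x}=\alpha\bm{D}^{\ast}\bm{z}$ and $\bm{y}=\alpha\bm{C}\bm{D}^{\ast}\bm{z}$. They coincide with ours because $\bm{D}^{\ast}\bm{z}=\bm{z}$, an equality that is an instance of a known residuation identity for the star \cite[Chapter~4]{BCOQ}. When $\bm{D}$ is the zero matrix, we have $\bm{D}^{\ast}=\bm{I}$ and recover the solution $\bm{x}=\alpha(\bm{1}^{T}\bm{C})^{-}$ of the problem studied in \cite{BT}.

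\subsection{Numerical Example}

Take the data of \cite{K13}, in which $\mathbb{0}=-\infty$:
$$
\bm{C}=
\begin{pmatrix}
4&0&\mathbb{0}\\
2&3&1\\
1&1&3
\end{pmatrix},
\qquad
\bm{D}=
\begin{pmatrix}
\mathbb{0}&-2&1\\
0&\mathbb{0}&2\\
-1&\mathbb{0}&\mathbb{0}
\end{pmatrix}.
$$
The elementary cycles of $\bm{D}$ have weights $-2$, $0$ and $-1$, so $\mathop\mathrm{Tr}(\bm{D})=0=\mathbb{1}$. We compute
$$
\bm{1}^{T}\bm{C}=(4,3,3),
\qquad
\bm{1}^{T}\bm{C}\bm{D}=(3,2,5),
\qquad
\bm{1}^{T}\bm{C}\bm{D}^{2}=(4,1,4).
$$
The entrywise maximum of these rows is $\bm{z}^{-}=(4,3,5)$. Therefore
$$
\bm{z}=(-4,-3,-5)^{T},
\qquad
\bm{C}\bm{z}=(0,0,-2)^{T},
\qquad
\Delta=2,
$$
in agreement with the schedule found in \cite{K13}.

\end{document}
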